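# Layer Dropping: The Minimax Cost, With and Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drop-Muon saves computation by backpropagating through only part of a network. Its existing cost theory compares upper bounds for exact gradients, and its stochastic guarantee applies only to objectives that separate across layers. We study the best cost achievable by any randomized gradient method when layers are coupled and have different costs, smoothness constants and noise levels. For Euclidean layer norms, in high dimension and for small $\varepsilon$, the cost of finding an $\varepsilon$-stationary point is $\Theta(\delta(\mathsf A\varepsilon^{-2}+\mathsf V\varepsilon^{-4}))$, with universal constants. Here $\delta$ is the initial gap, and $\mathsf A,\mathsf V$ are the values of two explicit convex programs. The same formula holds for spectral norms, up to a logarithmic factor when gradients are noisy. The upper bound holds for arbitrary norms under layer-wise $(L^0,L^1)$-smoothness, without separability. We also characterize when full-network sampling is optimal under noise, and show that the deterministic criterion can then be wrong by a factor of the depth.

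## 1 Introduction

Muon [8], Scion [12] and Gluon [13] update each layer of a network using a linear minimization oracle (LMO) for a layer-specific norm. Gruntkowska, Maziane, Qu and Richtárik [5] proposed Drop-Muon, which updates a random subset of the layers. Since backpropagation starts at the output, a step that freezes the early layers is cheap. Their central result, [5, Theorem 4.3], says that full-network updates minimize their cost bound exactly when the first layer has the largest smoothness constant.

That theorem optimizes an upper bound for one method, so it does not limit what other methods can do. It also assumes exact gradients. The stochastic result, [5, Theorem 4.4], has no accompanying cost analysis, and its hypothesis rules out all interaction between layers (Section 4.1). This leaves the following question:

> *What is the least computation needed to find a stationary point when backpropagation may stop early?*

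We answer it with upper and lower bounds that cover both exact and stochastic gradients.

### 1.1 Background

We minimize a continuously differentiable function $f$ of $X=[X_1,\dots,X_b]$, where $X_i\in\mathbb R^{m_i\times n_i}$. Layer $i$ has a norm $\|\cdot\|_{(i)}$ with dual $\|\cdot\|_{(i)\star}$. We write $\|\cdot\|_2$ for the Euclidean (Frobenius) norm, and $\bar\rho_i$ for the least constant with $\|\cdot\|_{(i)\star}\le\bar\rho_i\|\cdot\|_2$. Thus $\bar\rho_i=1$ for a Euclidean layer and $\bar\rho_i=\sqrt{\min\{m_i,n_i\}}$ for a spectral one.

For a vector $v$ and $r\in(0,\infty]$, let $|v|_r=(\sum_i|v_i|^r)^{1/r}$, with the usual meaning at $r=\infty$. Fix $p\in[1,2]$ and measure stationarity by
$$\Phi_p(X):=\big|(\|\nabla_if(X)\|_{(i)\star})_{i\in[b]}\big|_p .$$
The criteria used in the cost analysis of [5] correspond to $p=2$ and $p=1$.

## 2 The Algorithm

We use a variant of Drop-Muon that clips the step length and averages a batch in place of momentum. An *action* is a triple $(S,B,\gamma)$. It consists of active layers $S\subseteq[b]$, a batch size $B$, and stepsizes $\gamma_i\ge0$ that vanish outside $S$. Let $\mathrm{LMO}_i(M)$ be a minimizer of $\langle M,Z\rangle$ over $\|Z\|_{(i)}\le1$.

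> **Algorithm 1.** Input: $X^0$, clipping levels $\lambda_i>0$, and a finitely supported distribution on actions.
>
> For $k=0,\dots,K-1$:
> 1. Draw an independent action $(S,B,\gamma)$.
> 2. For $i\in S$, let $M_i$ be the average of $\nabla_if(X^k;\xi)$ over $B$ fresh samples, shared by all active layers.
> 3. For $i\in S$, set $X_i^{k+1}=X_i^k+\gamma_i\min\{\|M_i\|_{(i)\star},\lambda_i\}\,\mathrm{LMO}_i(M_i)$. Leave the other layers unchanged.
>
> Return a uniformly random element of $X^0,\dots,X^{K-1}$.

The batch size is drawn together with the active set, so different layers can use different amounts of averaging.

## 3 Cost Model

A *query at depth $s$* names a point $X$ and returns $\nabla_if(X;\xi)$ for all $i\ge s$, with a fresh sample $\xi$. It costs $d_s$, where $d_1\ge\dots\ge d_b>0$. In the notation of [5], progressive training has $d_s=c_{\rm ov}+\sum_{i\ge s}(c_i+c_i^\sharp)$. We write $d_S:=d_{\min S}$, so an action costs $Bd_S$. An action with $S=\emptyset$ is free.

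An *algorithm* is any measurable randomized rule that chooses points and depths from past answers and eventually outputs a point. It may know all problem constants. It need not use LMOs or stay in the span of past gradients.

Our **contributions** are as follows.

1. **Stochastic convergence with coupled layers.** Algorithm 1 converges under the smoothness assumption that [5] uses for exact gradients (Theorem 4.1).
2. **A cost bound under noise.** Two convex programs determine the sampling distribution and the resulting cost (Theorem 4.2).
3. **A lower bound for all algorithms.** It matches the upper bound up to a universal constant for Euclidean layers and noiseless spectral layers. For noisy spectral layers it matches up to a logarithm (Theorem 4.3).
4. **A criterion for full-network updates under noise.** Unlike the deterministic criterion, it depends on the costs and the variances (Theorem 4.4).

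## 4 Optimal Layer Sampling

An *instance* is an objective and a gradient estimator satisfying the following assumptions, which correspond to [5, Assumptions 4.1, 4.3 and 4.5]. The theorems are proved in the Appendix.

**Assumption 4.1.** $f(X^0)-\inf f\le\delta$.

**Assumption 4.2.** For every nonempty $S\subseteq[b]$, every $X$, and every $\Gamma$ supported on $S$,
$$f(X+\Gamma)\le f(X)+\langle\nabla f(X),\Gamma\rangle+\sum_{i\in S}\frac{L^0_{i,S}+L^1_{i,S}\|\nabla_if(X)\|_{(i)\star}}2\,\|\Gamma_i\|_{(i)}^2 .$$
The constants $L^0_{i,S}>0$ and $L^1_{i,S}\ge0$ are nondecreasing under inclusion of $S$.

**Assumption 4.3.** The estimator $\nabla f(X;\xi)$ is unbiased, and $\mathbb E\|\nabla_if(X;\xi)-\nabla_if(X)\|_2^2\le\sigma_i^2$ for all $i$ and $X$.

The noise may be correlated across layers. Put $\bar\sigma_i:=\bar\rho_i\sigma_i$ and $L_{\min}:=\min_iL^0_{i,\{i\}}$.

Randomized Progressive Training (RPT) specifies constants only for the suffixes $\{s,\dots,b\}$. It is the special case $L^\alpha_{i,S}=L^\alpha_{i,\{\min S,\dots,b\}}$, $\alpha\in\{0,1\}$.

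### 4.1 Iteration Complexity

The stochastic theorem of [5] requires, in place of Assumption 4.2,
$$\|\nabla_if(X+\Gamma)-\nabla_if(X)\|_{(i)\star}\le\big(L^0_{i,S}+L^1_{i,S}\|\nabla_if(X)\|_{(i)\star}\big)\|\Gamma_i\|_{(i)} .$$
RPT must sample $S=[b]$ with positive probability. Taking this $S$ and $\Gamma_i=0$ shows that $\nabla_if$ depends on $X_i$ alone, so $f=\sum_if_i(X_i)$. Smirnova and Kravatskiy [14] made this observation for the full-network version of the condition. The next theorem has no such restriction.

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold. Suppose every action satisfies $\gamma_i(L^0_{i,S}+\lambda_iL^1_{i,S})\le\frac12$ for $i\in S$. With $g_i^k:=\|\nabla_if(X^k)\|_{(i)\star}$, Algorithm 1 satisfies*
$$\frac1K\sum_{k=0}^{K-1}\sum_{i=1}^b\mathbb E[\gamma_i]\;\mathbb E\big[g_i^k\min\{g_i^k,\lambda_i\}\big]\le\frac{10\delta}K+\sum_{i=1}^b\mathbb E[\gamma_iv_i],$$
*where $v_i=220\bar\sigma_i^2/B$. For a Euclidean layer one may instead take*
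$$v_i=\frac{5\gamma_iL^0_{i,S}\sigma_i^2}{B}+\Big(\frac{220\sigma_i^2}{B\lambda_i}\Big)^2 .$$

The second form lets a Euclidean layer control its noise through the stepsize and clipping level, with $B=1$.

#### 4.1.1 Cost Optimization

Let $L=(L_{i,S})$ be positive and nondecreasing in $S$. For a distribution $\mathcal D$ on nonempty subsets of $[b]$, put $w_i:=\mathbb E_{S\sim\mathcal D}[\mathbb I(i\in S)/L_{i,S}]$. Define
$$\mathsf A_p:=\min_{\mathcal D}\ \mathbb E[d_S]\,\Big|\Big(\frac1{w_i}\Big)_i\Big|_{\frac p{2-p}},\qquad
\mathsf V_p:=\min_{\mathcal D}\ \mathbb E[d_S]\,\Big|\Big(\frac{\bar\sigma_i^2}{w_i}\Big)_i\Big|_{\frac p{4-p}},$$
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. By Lemma B.1, these have the dual form
$$\mathsf A_p=\max_{y\in Y}|y|_{p/2},\qquad \mathsf V_p=\max_{y\in Y}\big|(\bar\sigma_i^2y_i)_i\big|_{p/4},\tag{1}$$
where
$$Y:=\Big\{y\ge0:\ \sum_{i\in S}\frac{y_i}{L_{i,S}}\le d_S\ \text{ for all nonempty }S\Big\}.$$
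Both programs in (1) maximize a concave function over a polytope. For RPT, only the $b$ suffix constraints matter, and $\mathcal D$ can be supported on suffixes. Set
$$\mathcal C_\varepsilon(L):=\delta\Big(\frac{\mathsf A_p}{\varepsilon^2}+\frac{\mathsf V_p}{\varepsilon^4}\Big).$$

**Theorem 4.2.** *Let Assumptions 4.1–4.3 hold with arbitrary layer norms, and let $0<\varepsilon^2\le\delta L_{\min}/256$. With the parameters of Appendix B.2, Algorithm 1 returns $\hat X$ with $\mathbb E\,\Phi_p(\hat X)\le\varepsilon$ at expected cost at most*
$$C\,J\,\mathcal C_\varepsilon(L^0+\varepsilon L^1).$$
*Here $C$ is universal and $J$ is the number of distinct batch sizes used. If every layer is Euclidean or noiseless, then $J=1$. If $b'\ge1$ layers are noisy and non-Euclidean, then*
$$J\le\min\big\{1+b',\ 3+2\log_2(b\,\bar\sigma_{\max}/\bar\sigma_{\min})\big\},$$
*where the extremes are taken over those layers.*

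For example, let $p=2$ and $L_{i,S}=L_i$. Suppose that $\tilde c_i:=d_i-d_{i+1}>0$, where $d_{b+1}:=0$, and that $\bar\sigma_i^2L_i/\tilde c_i$ is nondecreasing in $i$. Cauchy–Schwarz then gives
$$\mathsf V_2=\Big(\sum_i\bar\sigma_i\sqrt{\tilde c_iL_i}\Big)^2 .$$
The minimizing distribution reaches layer $i$ with probability proportional to $\bar\sigma_i\sqrt{L_i/\tilde c_i}$. This is the allocation familiar from multilevel Monte Carlo [4].

### 4.2 Lower Bound

**Theorem 4.3.** *Let each layer norm be Euclidean or spectral. Fix the costs, the constants in Assumptions 4.1–4.3, the row counts $m_i$, and $0<\varepsilon^2\le\delta L_{\min}/256$. For all sufficiently large $n_1,\dots,n_b$, every algorithm that guarantees $\mathbb E\,\Phi_p(\hat X)\le\varepsilon$ on all instances has expected cost at least*
$$10^{-7}\,\mathcal C_\varepsilon(L^0)$$
*on some instance.*

Suppose $\varepsilon L^1_{i,S}\le L^0_{i,S}$ for all $i\in S$. This holds for all small $\varepsilon$, and always when $L^1=0$. Then $\mathcal C_\varepsilon(L^0+\varepsilon L^1)\le2\,\mathcal C_\varepsilon(L^0)$, and the two theorems give
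$$\boxed{\ \Omega\big(\mathcal C_\varepsilon(L^0)\big)\ \le\ \text{minimax cost}\ \le\ O\big(J\,\mathcal C_\varepsilon(L^0)\big).\ }$$
The hidden constants do not depend on the depth, the costs, the coupling between layers or the noise levels.

For RPT with exact gradients and $L^1=0$, the optimized cost bound of [5] is $2\delta\mathsf A_2/\varepsilon^2$, up to rounding. Theorem 4.3 therefore shows that deterministic Drop-Muon, with the probabilities constructed there, is optimal up to a constant among all algorithms.

**Scope.** The lower bound concerns gradient queries only, and allows any estimator satisfying Assumption 4.3. Its instances have very large dimension. They use the fact that Assumption 4.2 bounds curvature only from above, and we do not claim the same bound for Lipschitz gradients. We leave open whether $J$ is necessary for noisy spectral layers, and what the sharp dependence on $L^1$ is when $\varepsilon L^1>L^0$. The upper bound uses the problem constants and does not analyze momentum.

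### 4.3 Full-Network Updates under Noise

With noise, $\mathsf V_p$ governs the cost as $\varepsilon\to0$. The following is the stochastic counterpart of [5, Theorem 4.3].

**Theorem 4.4.** *Suppose some $\sigma_i>0$, and put $u_i:=(\bar\sigma_i^2L_{i,[b]})^{p/(4-p)}$. Always sampling $S=[b]$ attains $\mathsf V_p$ if and only if*
$$\frac1{d_S}\sum_{i\in S}u_i\frac{L_{i,[b]}}{L_{i,S}}\le\frac1{d_1}\sum_{i=1}^bu_i\qquad\text{for every nonempty }S\subseteq[b].$$

The two criteria can disagree by a factor of the depth. Take $p=2$, $L^0\equiv1$, $L^1\equiv0$ and $d_s=b-s+1$, with noise in the last layer only. The deterministic criterion selects full-network updates. However, (1) gives $\mathsf A_2=b$ and $\mathsf V_2=\bar\sigma_b^2$, and $J\le2$. For small $\varepsilon$, Algorithm 1 therefore costs $O(\delta\bar\sigma_b^2/\varepsilon^4)$. Theorem 4.3 with $d_s\equiv b$ shows that *every* algorithm that always backpropagates through the whole network costs $\Omega(b\,\delta\bar\sigma_b^2/\varepsilon^4)$.

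## 5 Prior Work on Partial Updates and Oracle Complexity

Szlendak et al. [15] introduced RPT and analyzed it as randomized coordinate descent. Mohtashami et al. [11] gave convergence guarantees for masked stochastic updates. The closest work is [5], from which we take the cost model and the subset-dependent smoothness assumption. For RPT, $\mathsf A_2$ is the value of its linear program, up to a factor of two. Our one-step analysis uses standard ideas from the study of gradient clipping [9, 18].

For a single Euclidean block, Carmon et al. [2] and Arjevani et al. [1] proved the $\varepsilon^{-2}$ and $\varepsilon^{-4}$ lower bounds. Liang and Luo [10] determined the joint dependence on $L^0$ and $L^1$. Hübler et al. [6] and Zhang and Lin [19] proved tight bounds in spectral geometry, with noise measured in the nuclear norm. These results count full gradient calls, so they do not address how to divide computation between layers. The papers [7, 16] study coordinate-wise smoothness and noise, also with full gradient calls.

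Our lower bound borrows random rotations from [17, 2, 1] and Bernoulli masking from [1]. The passage from vectors to matrices resembles the block embeddings in [6, 19]. Building a function with prescribed gradients is in the spirit of Drori and Shamir [3]. The main difference from these constructions is how progress is counted. Each stochastic sample exposes a direction worth a fixed decrease in $f$, and layers of similar cost share that decrease even when their noise levels differ greatly. This avoids losing a factor that depends on $b$.

# Appendix

## A Convergence Results

**Proof of Theorem 4.1.** Condition on $X^k$ and the action. Fix an active layer and drop its indices. Write $\nabla$ for its true gradient, and put
$$g=\|\nabla\|_\star,\qquad \bar g=\min\{g,\lambda\},\qquad z=\|M-\nabla\|_\star,\qquad u=\min\{\|M\|_\star,\lambda\}.$$
Then $\mathbb Ez^2\le s^2:=\bar\sigma^2/B$. The step $\Gamma$ has norm at most $\gamma u$. The layer's contribution to the bound in Assumption 4.2 is therefore at most
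$$\Delta:=\langle\nabla,\Gamma\rangle+\tfrac12(L^0+L^1g)\gamma^2u^2 .$$

*Arbitrary norms.* We have $\langle\nabla,\Gamma\rangle\le-\gamma u(\|M\|_\star-z)\le-\gamma u(g-2z)$. Since $\gamma L^0\le\frac12$, $\gamma L^1u\le\frac12$ and $u\le g+z$, the second term of $\Delta$ is at most $\gamma u(2g+z)/4$. Hence
$$\Delta\le\gamma u\big(\tfrac94z-\tfrac12g\big).$$
If $z\le g/9$, then $u\ge\frac89\bar g$, so $\Delta\le-\frac29\gamma g\bar g$. If $z>g/9$, then $\Delta\le\gamma(g+z)(\frac94z-\frac12g)_+\le4\gamma z^2$, while $g\bar g/5\le18z^2$. In both cases $\Delta\le\gamma(-g\bar g/5+22z^2)$. Thus
$$\mathbb E\Delta\le\gamma\big(-g\bar g/5+22s^2\big).\tag{2}$$

*Euclidean norm.* If $g\ge\lambda/2$, then $g\bar g\ge\lambda^2/4$. Inserting $22s^2\le\lambda^2/40+4840s^4/\lambda^2$ into (2) gives
$$\mathbb E\Delta\le\gamma\big(-g\bar g/10+4840s^4/\lambda^2\big).$$
Now let $g<\lambda/2$. The vector $-\Gamma/\gamma$ is the projection of $M$ onto the ball of radius $\lambda$. Its bias is at most
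$$\mathbb E(\|M\|_2-\lambda)_+\le\mathbb E(z-\lambda/2)_+\le s^2/(2\lambda).$$
Using $\mathbb Eu^2\le g^2+s^2$ and the stepsize condition, we obtain
$$\frac{\mathbb E\Delta}\gamma\le-g^2+\frac{gs^2}{2\lambda}+\frac{g^2}4+\frac{\gamma L^0s^2}2+\frac{gs^2}{4\lambda}\le-\frac38g^2+\frac{3s^4}{8\lambda^2}+\frac{\gamma L^0s^2}2 .$$

For either choice of $v$ in the theorem, we have shown $10\,\mathbb E\Delta\le\gamma(v-g\bar g)$. Sum over the layers, use the independence of the action and $X^k$, and telescope over $k$. ∎

## B Optimizing the Cost

### B.1 Duality

Let $\mathcal Q:=\{q\ge0:\sum_Sq_Sd_S=1\}$ and $w_i(q):=\sum_{S\ni i}q_S/L_{i,S}$. A distribution $\mathcal D$ corresponds to $q=\mathcal D/\mathbb E[d_S]$. The next lemma, with $s=p/2$ and $s=p/4$, proves (1).

**Lemma B.1.** *For $s\in(0,1]$ and $c\in\mathbb R_+^b$,*
$$\min_{q\in\mathcal Q}\big|(c_i/w_i(q))_i\big|_{s/(1-s)}=\max_{y\in Y}|(c_iy_i)_i|_s .$$

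*Proof.* By Hölder's inequality and its equality case, $|(c_i/w_i)_i|_{s/(1-s)}$ is the least $m$ such that $|(c_iy_i)_i|_s\le m\langle w,y\rangle$ for all $y\ge0$. Also,
$$Y=\Big\{y\ge0:\max_{q\in\mathcal Q}\langle w(q),y\rangle\le1\Big\}.$$
These two facts give "$\ge$".

Let $m$ be the right-hand side of the lemma. The function $m\langle w(q),y\rangle-|(c_iy_i)_i|_s$ is linear in $q$ and convex in $y$. By homogeneity, its maximum over $q$ is nonnegative for every $y\ge0$. The minimax theorem, with $y$ in the simplex, gives one $q$ for which it is nonnegative for all $y$. This gives "$\le$". ∎

### B.2 Proof of Theorem 4.2

Let $L=L^0+\varepsilon L^1$. We construct parameters that give $\mathbb E\Phi_p\le C_0\varepsilon$ for a universal $C_0\ge1$. The construction uses only $L\ge L^0+\varepsilon L^1$. The theorem follows by running it with $\varepsilon/C_0$ and the same $L$.

**Layer tolerances.** Let $q\in\mathcal Q$ be the average of minimizers for $\mathsf A_p$ and $\mathsf V_p$. Put $w_i=w_i(q)$ and $R:=\delta/(2\mathcal C_\varepsilon(L))$. Then
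$$|(1/w_i)_i|_{\frac p{2-p}}\le2\mathsf A_p\le\frac{\varepsilon^2}R,\qquad|(\bar\sigma_i^2/w_i)_i|_{\frac p{4-p}}\le2\mathsf V_p\le\frac{\varepsilon^4}R.\tag{3}$$
Define
$$\kappa_i:=\max\Big\{\frac1b,\ \Big(\frac R{w_i\varepsilon^2}\Big)^{\frac p{2-p}},\ \Big(\frac{R\bar\sigma_i^2}{w_i\varepsilon^4}\Big)^{\frac p{4-p}}\Big\},$$
omitting the middle term when $p=2$. By (3), each of the three terms sums over $i$ to at most $1$. So $1/b\le\kappa_i\le1$ and $\sum_i\kappa_i\le3$. Set
$$\varepsilon_i:=\varepsilon\kappa_i^{1/p},\qquad W_i:=R\kappa_i/\varepsilon_i^2,\qquad\theta_i:=W_i/w_i .$$
The definition of $\kappa_i$, together with (3) when $p=2$, yields
$$\theta_i\le1,\qquad\theta_i\bar\sigma_i^2\le\varepsilon_i^2,\qquad\sum_iW_i\varepsilon_i^2\le3R,\qquad W_i\ge R/\varepsilon^2.\tag{4}$$
For every $g\ge0$, Hölder's inequality gives
$$|g|_p^2\le\Big(\sum_i\kappa_i\Big)^{\frac2p-1}\sum_i\kappa_i^{1-\frac2p}g_i^2\le\frac{3\varepsilon^2}R\sum_iW_ig_i^2.\tag{5}$$

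**Parameters.** For a Euclidean layer, let $B_i=1$ and $\lambda_i=\varepsilon/\theta_i$. For any other layer, let $\lambda_i=\varepsilon$, and let $B_i$ be the least power of two that is at least $\max\{1,\bar\sigma_i^2/\varepsilon_i^2\}$. Let $\mathcal B$ be the set of these batch sizes and $J=|\mathcal B|$. Since $\varepsilon/b\le\varepsilon_i\le\varepsilon$, the stated bounds on $J$ follow.

Draw a pair $(S,B)$ with $B\in\mathcal B$ with probability $q_S/(BQ)$, where $Q:=\sum_{S,B}q_S/B$. Activate the layers $\{i\in S:B_i=B\}$, with batch size $B$ and stepsizes
$$\gamma_i=\frac{B_i\theta_i}{4L_{i,S}}.$$
By (4), $B_i\theta_i\le2$. Together with the monotonicity of the smoothness constants, this verifies the stepsize condition of Theorem 4.1. We have $\mathbb E\gamma_i=W_i/(4Q)$, and one iteration has expected cost at most $J/Q$. By (4) and $\varepsilon_i\le\varepsilon$, every layer has $v_i\le C_1\varepsilon_i^2$ with $C_1=2+220^2$, where Euclidean layers use the second form of $v_i$.

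**Cost.** Take $K=\lceil Q\delta/R\rceil$. Since $\gamma_i\le1/(2L_{\min})$, we have $Q\ge W_iL_{\min}/2\ge RL_{\min}/(2\varepsilon^2)$, and so $Q\delta/R\ge1$. The expected total cost is thus at most $2J\delta/R=4J\,\mathcal C_\varepsilon(L)$.

**Accuracy.** Let $g$ be the vector of layer gradient norms at the output. Since $\lambda_i\ge\varepsilon$, Theorem 4.1 and (4) give
$$\mathbb E\sum_iW_ig_i\min\{g_i,\varepsilon\}\le(40+3C_1)R .$$
Now $\min\{g_i,\varepsilon\}\ge g_i\min\{1,\varepsilon/|g|_p\}$. By (5),
$$\mathbb E\big[|g|_p\min\{|g|_p,\varepsilon\}\big]\le3(40+3C_1)\varepsilon^2 .$$
The inequality $t\le\varepsilon+t\min\{t,\varepsilon\}/\varepsilon$ for $t\ge0$ finishes the proof. ∎

### B.3 Proof of Theorem 4.4

Full-network sampling has value $d_1|(\bar\sigma_i^2L_{i,[b]})_i|_{p/(4-p)}$. By Hölder's inequality, this is the maximum of $|(\bar\sigma_i^2y_i)_i|_{p/4}$ over
$$\Big\{y\ge0:\sum_iy_i/L_{i,[b]}\le d_1\Big\}\supseteq Y .$$
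Since $p/4<1$, the maximizer is unique, namely $y_i=d_1L_{i,[b]}u_i/\sum_ju_j$. By (1), the value equals $\mathsf V_p$ exactly when this $y$ lies in $Y$. That is the stated condition. ∎

## C Proof of the Lower Bound

The objective will be a smoothed minimum of finitely many convex pieces. At every point an algorithm can reach, the lowest piece has a gradient made of previously seen directions and one further vector of prescribed size. We choose the pieces to have this property in C.2, verify it in C.3, and treat arbitrary randomized algorithms in C.4.

### C.1 Setup

**Reduction to Euclidean layers.** Fix an integer $n$. For a spectral layer with $n_i\ge m_in$, cut the rows of $X_i$ into segments of length $n$. Let $\Psi_iX_i\in\mathbb R^n$ be the average, over $j\in[m_i]$, of the $j$th segment of row $j$. For a Euclidean layer, let $\Psi_i$ select $n$ entries. In both cases,
$$\|\Psi_iX_i\|_2\le\|X_i\|_{(i)},\qquad\|\Psi_i^*v\|_{(i)\star}=\|v\|_2,\qquad\|\Psi_i^*v\|_2=\|v\|_2/\bar\rho_i .$$
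In the spectral case, the equalities hold because $\Psi_i^*v$ has $m_i$ orthogonal rows of length $\|v\|_2/m_i$.

Consider a Euclidean instance on $(\mathbb R^n)^b$ with $L^1=0$ and variances $\bar\sigma_i^2$. Composing it with $\Psi$ gives an instance of the original problem with the same $\Phi_p$, whose queries can be simulated at the same cost. We may therefore work in $(\mathbb R^n)^b$, with starting point $0$ and $L=L^0$. We write $|\cdot|$ for the Euclidean norm and $|\Gamma|_S^2:=\sum_{i\in S}L_{i,S}|\Gamma_i|^2$.

**Two parameter choices.** Let $y\in Y$ attain $\mathsf A_p$ in case (a) and $\mathsf V_p$ in case (b). Case (b) is needed only when $\mathsf V_p>0$.

- (a) Set $R=(16\varepsilon)^2/\mathsf A_p$, $g_i=\tau_i=\sqrt{Ry_i}$, and $N=1$.
- (b) Set $R=(16\varepsilon)^4/\mathsf V_p$, $g_i=(R\bar\sigma_i^2y_i)^{1/4}$, and $\tau_i=\bar\sigma_i$. Choose an integer $N$ with $Ng_i^2\ge\tau_i^2$ whenever $g_i>0$.

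In each case we show that the expected cost exceeds $\delta/(40R)$ on some instance. The larger of the two bounds is at least $10^{-7}\mathcal C_\varepsilon(L)$.

Let $I=\{i:g_i>0\}$. In both cases $|g|_p=16\varepsilon$, and $a_i:=g_i^2/\tau_i=\sqrt{Ry_i}$ for $i\in I$. Partition $I$ into *groups* $G$ according to the value of $\lceil\log_2d_i\rceil$. Put $\omega_G:=R\,2^{\lceil\log_2d_i\rceil}$ for $i\in G$. Then
$$\sum_{i\in G\cap S}\frac{a_i^2}{L_{i,S}}\le\omega_G,\qquad\sum_{G:\,\max G\ge s}\omega_G\le4Rd_s,\qquad\sum_ig_i^2\le\delta L_{\min}.\tag{6}$$
The first bound uses the constraint of $Y$ for $G\cap S$ and monotonicity of $L$. The second is a geometric sum. The third follows from $|g|_2\le16\varepsilon$. Finally, set
$$\omega_{\min}=\min_G\omega_G,\qquad H=\lfloor\delta/\omega_{\min}\rfloor+1,\qquad T=\lfloor\delta/(4Rd_b)\rfloor+1 .$$

**Hidden coordinates.** Take $n=HD$, and split $\mathbb R^n$ into $H$ coordinate blocks of dimension $D$, called *slots*. For $\nu\in[H]$ and $i\in I$, let $U_{\nu,i}$ be an isometry from $\mathbb R^N$ into slot $\nu$. With $\Pi=\mathbf 1\mathbf 1^\top/N$, define
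$$\Lambda_i:=\tau_i(\mathrm{Id}-\Pi)+g_i\sqrt N\,\Pi .$$
Then $\Lambda_i\succeq\tau_i\mathrm{Id}$ and $\Lambda_i^2=\tau_i^2\mathrm{Id}+\alpha_i\mathbf 1\mathbf 1^\top$, where $\alpha_i=g_i^2-\tau_i^2/N\ge0$. Let $s_{i,j}$ be the $j$th column of $\Lambda_i$, and let $\bar s_i$ be the mean column. Then
$$\bar s_i=g_i^2\Lambda_i^{-1}\mathbf 1,\qquad|\bar s_i|=g_i,\qquad|s_{i,j}-\bar s_i|^2=\tau_i^2(1-1/N).\tag{7}$$

For $i\in G$, define the linear coordinates
$$\beta_{\nu,i}(x):=\frac{g_i^2}{\omega_G}\Lambda_i^{-1}U_{\nu,i}^\top x_i\in\mathbb R^N .$$
A *cell* is a triple $e=(\nu,G,j)$ with $j\in[N]$. It has weight $\omega_e=\omega_G$, coordinates $\beta_e=(\beta_{\nu,i,j})_{i\in G}$, and *sample vectors* $U_{\nu,i}s_{i,j}$ for $i\in G$. For $\Gamma$ supported on $S$, Minkowski's inequality, Cauchy–Schwarz and (6) give
$$\sum_e\omega_e|\beta_e(\Gamma)|_1^2\le\sum_G\frac1{\omega_G}\Big(\sum_{i\in G\cap S}a_i|\Gamma_i|\Big)^2\le|\Gamma|_S^2.\tag{8}$$

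Call a set $E$ of cells *admissible* if $\sum_{e\in E}\omega_e\le\delta$. Such a set has fewer than $H$ cells. Let $\nu(E)$ be the first slot containing none of them.

### C.2 The Hard Instance

Let $\psi(t)=\frac12(1-t)_+^2-\frac12$, and define the reference function
$$h(\beta):=\sum_e\omega_e\,\psi(|\beta_e|_1)\le0 .$$
Each cell can lower $h$ by at most $\omega_e/2$. At $\beta_e=0$, the function has a concave kink, which leaves us free to choose a slope in that cell.

**Slopes.** Let $P=(E,c)$, where $E$ is admissible and $c$ is a coordinate vector supported on $E$. Define $\theta_e,\mu_e\in[-1,1]^G$ as follows.

- If $e\in E$, let $\theta_e=\operatorname{sign}(c_e)$ and $\mu_e=(1-|c_e|_1)_+\theta_e$.
- If $e$ lies in slot $\nu(E)$, let $\theta_e=\mu_e=\mathbf 1$.
- For any other $e=(\nu,G,j)$, let $\mathcal J=\{j':(\nu,G,j')\in E\}$, and for $i\in G$ set
$$\theta_{\nu,i,j}=\mu_{\nu,i,j}=m_{\nu,i}:=\frac{\alpha_i}{\tau_i^2+|\mathcal J|\alpha_i}\sum_{j'\in\mathcal J}\mu_{\nu,i,j'} .$$

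In all three cases, $\langle\theta_e,c_e\rangle=|c_e|_1$ and $\mu_e=-\psi'(|c_e|_1)\theta_e$. Since $\psi$ is nonincreasing and $\psi'$ is $1$-Lipschitz,
$$\psi(|\beta_e|_1)\le\psi(\langle\theta_e,\beta_e\rangle)\le\psi(|c_e|_1)-\langle\mu_e,\beta_e-c_e\rangle+\tfrac12\langle\theta_e,\beta_e-c_e\rangle^2.\tag{9}$$
Put $\ell_P(v):=-\sum_e\omega_e\langle\mu_e,v_e\rangle$. The third rule above is designed to give the next lemma.

**Lemma C.1.** *In layer $i\in I$, the gradient of $\ell_P(\beta(x))$ is $k_{P,i}-U_{\nu(E),i}\bar s_i$. Here $k_{P,i}$ is a linear combination of sample vectors of cells in $E$, with coefficients determined by $P$. Moreover, $\ell_P(\beta(\Gamma))^2\le4\delta|\Gamma|_S^2$ for $\Gamma$ supported on $S$.*

*Proof.* Slot $\nu$ contributes $-g_i^2U_{\nu,i}\Lambda_i^{-1}\mu_{\nu,i}$ to the gradient. For $\nu=\nu(E)$, this equals $-U_{\nu,i}\bar s_i$ by (7).

For any other slot, let $u=(\mu_{\nu,i}-m_{\nu,i}\mathbf 1)/\tau_i^2$. This vector is supported on $\mathcal J$ and satisfies $\alpha_i\sum_ju_j=m_{\nu,i}$. Hence $\Lambda_i^2u=\mu_{\nu,i}$, and the contribution is $-g_i^2\sum_{j\in\mathcal J}u_jU_{\nu,i}s_{i,j}$. Furthermore,
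$$|\Lambda_iu|^2=\langle u,\mu_{\nu,i}\rangle\le\sqrt{|\mathcal J|}\,|u|\le\sqrt{|\mathcal J|}\,|\Lambda_iu|/\tau_i ,$$
so the contribution has squared norm at most $a_i^2|\mathcal J|$.

Summing over slots and using (6) gives $\sum_{i\in S\cap I}|k_{P,i}|^2/L_{i,S}\le\sum_{e\in E}\omega_e\le\delta$. Also, $\sum_{i\in S}g_i^2/L_{i,S}\le\delta$. Cauchy–Schwarz proves the last claim. ∎

**Convex models.** For a parameter $r\in(0,1]$, let
$$\varphi(t)=(|t|-r)_+^2,\qquad\chi(t)=t+\frac{(-t-\delta)_+^2}{8\delta}.$$
Then $\chi(t)\ge\max\{t,-3\delta\}$, and $\chi(t)=t$ for $t\ge-\delta$. Define
$$Q_P(v):=\frac12\sum_e\omega_e\Big(\varphi(\langle\theta_e,v_e\rangle)+\sum_{i}\varphi(v_{e,i})\Big),$$
$$h_P(\beta):=h(c)+\chi(\ell_P(\beta-c))+Q_P(\beta-c).$$
We have $h_P\ge-\frac72\delta$ everywhere. Let $\mathrm{Res}_P(x)$ be the gradient of $x\mapsto Q_P(\beta(x)-c)$.

Put $R_x^2=28\delta/L_{\min}$. By (8), there is an $R_\beta$, independent of $D$ and $U$, such that $|\beta(x)|\le R_\beta$ whenever $|x|\le R_x$. There is also a constant $C\ge1$, independent of $P$, $r$, $D$ and $U$, with the following property. If $|x|\le R_x$, $|c|\le R_\beta$ and $\beta=\beta(x)$, then
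$$\tfrac12\omega_{\min}|\beta-c|^2-Cr\le h_P(\beta)-h(\beta)\le C|\beta-c|,\tag{10}$$
$$\max\big\{|\ell_P(\beta-c)|,\ |\mathrm{Res}_P(x)|,\ L_{\min}|U_{\nu(E),i}^\top x_i|\big\}\le C|\beta-c|\quad(i\in I).\tag{11}$$
The left side of (10) follows from (9), $\chi(t)\ge t$ and $\varphi(t)\ge t^2-2r|t|$. The right side holds because $h_P(c)=h(c)$ and both functions are uniformly Lipschitz on the ball. Inequality (11) uses $|\varphi'(t)|\le2|t|$ and the fact that $c$ vanishes in slot $\nu(E)$.

**Tolerances.** Let $\vartheta=1$ in case (a) and $\vartheta=1/(10T)$ in case (b). Put
$$\zeta=\min_{i\in I}\min\{\delta,\ g_i/4,\ \sqrt\vartheta\,\tau_i\}.$$
Choose positive numbers $\pi_0,\dots,\pi_H$ in this order, and then $r$, so small that
$$\begin{gathered}\pi_0\le\delta/2,\qquad C\sqrt{4\pi_0/\omega_{\min}}\le\zeta,\\ \max\big\{\pi_k,\ C\sqrt{4\pi_k/\omega_{\min}}\big\}\le\pi_{k-1}/4\quad(1\le k\le H),\qquad(3C+1)r\le\pi_H.\end{gathered}\tag{12}$$

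**Objective.** For each admissible $E$, fix a finite $r$-net of $\{c:\ c\text{ supported on }E,\ |c|\le R_\beta\}$. Let $\mathcal P$ consist of all resulting pairs $(E,c)$ and one extra index $\infty$. This set does not depend on $D$. Given offsets $o_P\in[0,r]$, define the pieces
$$F_{(E,c)}(x)=h_{(E,c)}(\beta(x))+\tfrac12L_{\min}|x|^2-\pi_{|E|}+o_{(E,c)},$$
$$F_\infty(x)=2\delta+\tfrac14L_{\min}|x|^2+o_\infty .$$
Let $P(x)$ be the first minimizer of $F_P(x)$ in a fixed ordering of $\mathcal P$. For $\eta\in(0,\delta/2]$, set
$$f(x):=\frac14\min_{z}\Big\{\sum_Pz_PF_P(x)+\frac\eta2|z|^2\Big\},$$
where $z$ ranges over probability vectors on $\mathcal P$. The minimizer $z(x)$ is unique and continuous. Hence $f$ is $C^1$, with $\nabla f=\frac14\sum_Pz_P\nabla F_P$. If one piece is lower than all others by more than $\eta$, it has weight one.

**Estimator.** Let $\xi=(j,\iota)$, where $j$ is uniform on $[N]$ and $\iota$ is an independent Bernoulli variable with mean $\vartheta$. If $P(x)=\infty$ or $i\notin I$, return $\nabla_if(x)$. Otherwise, with $P=P(x)=(E,c)$, return
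$$\nabla_if(x)+\tfrac14U_{\nu(E),i}(\bar s_i-s_{i,j})+\tfrac14\Big(\frac\iota\vartheta-1\Big)\mathrm{Res}_{P,i}(x)\,\mathbb I\big(|\mathrm{Res}_P(x)|\le\zeta\big).\tag{13}$$

**Lemma C.2.** *For all isometries and offsets, this objective and estimator satisfy Assumptions 4.1–4.3 with $L^1=0$ and variances $\bar\sigma_i^2$.*

*Proof.* The piece $(\emptyset,0)$ gives $4f(0)\le-\pi_0+r+\eta/2$. Also, $4f\ge-\frac72\delta-\pi_0$ everywhere. Since $r\le\delta/4$, the gap is at most $\delta$.

Let $\Gamma$ be supported on $S$. The second derivative of $F_{(E,c)}$ along $\Gamma$ exists almost everywhere on each line and is a sum of four terms, each at most $|\Gamma|_S^2$:

- the term from $\chi$, by $\chi''\le1/(4\delta)$ and Lemma C.1;
- the two terms from $Q_P$, by $\varphi''\le2$ and (8);
- the term $L_{\min}|\Gamma|^2$.

So every piece, including $F_\infty$, satisfies $F_P(x+\Gamma)\le F_P(x)+\langle\nabla F_P(x),\Gamma\rangle+2|\Gamma|_S^2$. Using $z(x)$ as a candidate in the definition of $f(x+\Gamma)$ gives Assumption 4.2.

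The estimator is unbiased. By (7), it is exact in case (a). In case (b), its variance in layer $i\in I$ is at most $(\tau_i^2+\zeta^2/\vartheta)/16\le\bar\sigma_i^2$. ∎

### C.3 The Lowest Piece

For an admissible set $Z$, call $x$ *$Z$-good* if $|x|>R_x$ or $\sum_{e\notin Z}|\beta_e(x)|_1\le r$.

**Lemma C.3.** *Let $x$ be $Z$-good and $P=P(x)$. Then $\big|(|\nabla_iF_P(x)|)_i\big|_p\ge8\varepsilon$. If $P=(E,c)$, then also $E\subseteq Z$, $|\mathrm{Res}_P(x)|\le\zeta$, and for $i\in I$,*
$$\nabla_iF_P(x)=L_{\min}x_i+k_{P,i}-U_{\nu(E),i}\bar s_i+\mathrm{Res}_{P,i}(x).\tag{14}$$
*In case (a), $\mathrm{Res}_{P,i}(x)$ is a combination of sample vectors of cells in $Z$, with coefficients determined by $P$ and $\beta(x)$.*

*Proof.* If $|x|>R_x$, then $F_{(E,c)}(x)-F_\infty(x)>7\delta-6\delta-r>0$ for every $(E,c)$. So $P=\infty$.

Suppose $|x|\le R_x$, and write $\beta=\beta(x)$. Measure each piece by its excess
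$$\mathcal E_{P'}:=F_{P'}(x)-h(\beta)-\tfrac12L_{\min}|x|^2 .$$
The net for $Z$ contains a point $c_Z$ within $2r$ of $\beta$. By (10),
$$\mathcal E_P\le\mathcal E_{(Z,c_Z)}\le(2C+1)r\le\delta.\tag{15}$$

*The case $P=\infty$.* Here $L_{\min}|x|^2/4\ge\delta$, either because $|x|>R_x$ or by (15) and $h\le0$. Therefore $|\nabla F_\infty(x)|^2\ge\delta L_{\min}\ge(16\varepsilon)^2$. Since $p\le2$, the claim follows.

*The case $P=(E,c)$.* Let $k=|E|$. By (10), (15) and (12),
$$\tfrac12\omega_{\min}|\beta-c|^2\le\pi_k+(3C+1)r\le2\pi_k.\tag{16}$$

Suppose that $E\not\subseteq Z$, so that $E'=E\cap Z$ has at most $k-1$ cells. The restriction of $c$ to $Z$ is within $|\beta-c|+r$ of $\beta$. The net for $E'$ therefore contains a point $c'$ within $|\beta-c|+2r$ of $\beta$. By (10), (16) and (12),
$$\mathcal E_{(E',c')}\le\tfrac14\pi_{k-1}+(2C+1)r-\pi_{k-1},\qquad\mathcal E_P\ge-Cr-\pi_k .$$
Thus $\mathcal E_{(E',c')}-\mathcal E_P\le-\frac34\pi_{k-1}+2\pi_k<0$, which contradicts the minimality of $P$. Hence $E\subseteq Z$.

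By (16) and (12), all quantities in (11) are at most $\zeta$. In particular, $\chi'(\ell_P(\beta-c))=1$, and Lemma C.1 gives (14). The vector $k_{P,i}$ has no component in slot $\nu(E)$. Projecting (14) onto the range of $U_{\nu(E),i}$ gives
$$|\nabla_iF_P(x)|\ge g_i-2\zeta\ge g_i/2 .$$
Since $|g|_p=16\varepsilon$, the gradient bound follows.

Finally, for $e\notin Z$ we have $c_e=0$ and $|\beta_e|_1\le r$. Such a cell contributes nothing to $\mathrm{Res}_P(x)$. In case (a), $N=1$, so the gradient of each coordinate $\beta_{e,i}$ is a fixed multiple of the corresponding sample vector. This proves the last claim. ∎

### C.4 Randomized Algorithms

Draw the isometries $U_{\nu,i}$ uniformly and the offsets $o_P$ uniformly on $[0,r]$, all independently. Fix an algorithm, and let $\xi_t=(j_t,\iota_t)$ be the samples.

We first study an *ideal run*, which starts with $Z_1=\emptyset$. At step $t$, the algorithm proposes a point $x^t$, either as its output or as a query at depth $s_t$. The run stops if $x^t$ is not $Z_t$-good, if it is the output, or if answering it would take the total cost above $\delta/(4R)$.

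Otherwise, let $P=P(x^t)$ and answer for the layers $i\ge s_t$ as follows. If $P=\infty$ or $i\notin I$, return $\frac14\nabla_iF_P(x^t)$. If $P=(E,c)$ and $i\in I$, return
$$\tfrac14\Big(L_{\min}x_i^t+k_{P,i}-U_{\nu(E),i}s_{i,j_t}+\mathbb I(\text{case (a)})\,\mathrm{Res}_{P,i}(x^t)\Big).\tag{17}$$
If $P=(E,c)$, form $Z_{t+1}$ by adding to $Z_t$ the cells $(\nu(E),G,j_t)$ with $\max G\ge s_t$. If $P=\infty$, let $Z_{t+1}=Z_t$.

By (6), a query adds weight at most $4Rd_{s_t}$. So every $Z_t$ is admissible. The run proposes at most $T$ points.

**Lemma C.4.** *For all sufficiently large $D$, uniformly over algorithms, the ideal run proposes a point that is not good with probability at most $1/10$.*

*Proof.* Let the history $\mathcal H_t$ consist of:

- the algorithm's random seed, the offsets and all samples $\xi$;
- all vectors $U_{\nu,i}^\top x_i^{t'}$ with $t'<t$;
- the set $Z_t$ and the sample vectors of its cells.

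By Lemmas C.1 and C.3 and induction, $\mathcal H_t$ determines all answers before step $t$. It therefore determines $x^1,\dots,x^t$.

Fix $(\nu,i)$, and write $U=U_{\nu,i}$. Let $\tilde x^t$ be the component of $x_i^t$ in slot $\nu$. Let $\mathcal S_t$ be the span of those $s_{i,j}$ whose cells in slot $\nu$ belong to $Z_t$. Put
$$\mathcal W_t=U\mathcal S_t+\operatorname{span}\{\tilde x^1,\dots,\tilde x^{t-1}\}.$$
Let $q_t$ be the normalized component of $\tilde x^t$ orthogonal to $\mathcal W_t$. Set $q_t=0$ if this component vanishes or the run has already stopped.

Replacing $U$ by $OU$, where $O$ is an orthogonal map of the slot that fixes $\mathcal W_t$ pointwise, leaves $\mathcal H_t$ unchanged. The conditional law of $U$ given $\mathcal H_t$ is thus invariant under these maps. Since $\dim\mathcal W_t\le N+T$, each column $u$ of $U$ satisfies $\mathbb E[\langle u,q_t\rangle^2\mid\mathcal H_t]\le1/(D-N-T)$. Hence $\kappa^2:=\sum_{t\le T}|U^\top q_t|^2$ satisfies
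$$\mathbb E\kappa^2\le\frac{NT}{D-N-T}.\tag{18}$$

By induction, $\tilde x^t=Uw+v$ with $w\in\mathcal S_t$ and $v\in\operatorname{span}\{q_1,\dots,q_t\}$. The nonzero $q_t$ are orthonormal, so $|U^\top v|\le\kappa|v|$. If $\kappa\le1/2$, then
$$|\tilde x^t|\ge|(\mathrm{Id}-UU^\top)v|\ge|v|/2,\qquad\text{and hence}\qquad|U^\top\tilde x^t-w|\le2\kappa|x^t| .$$
The vector $\Lambda_i^{-1}w$ is supported on indices whose cells lie in $Z_t$. So when $|x^t|\le R_x$, every entry of $\beta_{\nu,i}(x^t)$ outside $Z_t$ has magnitude at most $2\kappa R_xa_i/\omega_{\min}$.

Neither $r$ nor the number of entries depends on $D$. The lemma follows from (18), Markov's inequality and a union bound over $(\nu,i)$. ∎

**Lemma C.5.** *For sufficiently small $\eta$, uniformly over algorithms, the following event has probability at most $1/10$: at some point of the ideal run, two pieces have values within $\eta$ of each other.*

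*Proof.* Condition on everything except the offsets. The ideal answers depend on the offsets only through the indices $P(x^t)$. So all proposed points lie in a set of at most $T|\mathcal P|^T$ points that does not depend on the offsets. At a fixed point, two given pieces are within $\eta$ with probability at most $2\eta/r$. It suffices to take $\eta\le r/(20\,T|\mathcal P|^{T+2})$. ∎

**Proof of Theorem 4.3.** Choose $D$ and $\eta$ as in Lemmas C.4 and C.5. By Lemma C.2, every realization of the construction is an instance. Suppose the algorithm has expected cost at most $\delta/(40R)$ on every instance. Couple its real and ideal runs by using the same randomness. Each of the following events has probability at least $9/10$:

1. All points of the ideal run are good.
2. No two pieces are within $\eta$ of each other at any of these points.
3. In case (b), $\iota_t=0$ for all $t\le T$.
4. The real run costs at most $\delta/(4R)$.

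On the first three events, $\nabla f(x^t)=\frac14\nabla F_{P(x^t)}(x^t)$ at every point of the ideal run. By Lemma C.3, the real answer (13) then equals the ideal answer (17), so the two runs agree until the ideal run stops. If the fourth event also holds, the ideal run stops at the algorithm's output $\hat x$. Lemma C.3 then gives $\Phi_p(\hat x)\ge2\varepsilon$.

Averaging over the random instance, $\mathbb E\,\Phi_p(\hat x)\ge\frac6{10}\cdot2\varepsilon>\varepsilon$. The accuracy guarantee therefore fails on some instance, a contradiction. Hence the expected cost exceeds $\delta/(40R)$ on some instance, in each of the cases (a) and (b). ∎
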